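\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpartir}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\pre}{\mathit{pre}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\Est}{\mathit{Est}}
\newcommand{\Des}{\mathit{Des}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\st}{<:}
\newcommand{\spec}[3]{\{#1\}\leadsto\{#2\}\mid #3}

\title{Proof-Carrying Plans with Time:\\ a Complete Logic and the Limits of Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Proof Carrying Plans (PCP) logic of Hill, Komendantskaya and Petrick is sound for sequences of ground actions with conjunctive conditions. We extend it to finite ground plans whose actions are placed in time by disjunctions of difference constraints. Preconditions and goals may be arbitrary CNF formulae. Initial states remain conjunctive, effects remain unconditional, and simultaneous actions are interleaved.

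There are three main results. First, the extended logic is sound and complete: it derives a specification exactly when every permitted ordering of the plan is executable and reaches the goal. Second, derivations have polynomial size if the timing constraints are max-closed and precondition clauses have bounded width, whatever the goal. For simple temporal networks with preconditions and goals of bounded width, they can be found in polynomial time. Third, fix a bound on clause width and any finite set of timing relations built from non-strict difference constraints, used together with simple temporal constraints. Then either the logic has polynomial-size derivations for all valid specifications, or validity is coNP-complete. We determine which alternative holds in every case.
\end{abstract}

\section{Motivation}

An AI planner receives a description of some actions, an initial state and a goal, and returns a plan. Planners are large programs, so it is useful for the plan to come with a proof that a small program can check. Hill, Komendantskaya and Petrick~\cite{HKP} designed the PCP logic for this purpose. Its judgements have the form
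\[
\Gamma\vdash\spec{P}{Q}{f},
\]
where $\Gamma$ describes the actions, $f$ is a sequence of ground actions, and $P,Q$ are conjunctions of literals. Their main theorem is soundness: if the judgement is derivable, then evaluating $f$ in a world that satisfies $P$ gives a world that satisfies $Q$. They leave temporal and concurrent plans for future work.

For a single sequence, validity can be checked by simulation. A later calculus for sequences~\cite{HKDP} works in this way, as do the verified validators for classical plans~\cite{AL} and for temporal plans with fixed time stamps~\cite{AK}. A flexible concurrent plan is different. It only constrains the times of its actions, and a proof must cover every ordering that the constraints allow. There may be exponentially many.

If the constraints form a partial order and all conditions are conjunctive, Chapman's truth criterion decides validity in polynomial time~\cite{Chapman,NB}. For flexible plans with metric constraints, the validators we know of use model checking or SMT solving~\cite{Cesta,Cashmore}, and they come with no polynomial bound on the size of a certificate. We give a complete logic for such plans, and determine when they can carry short proofs.

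\subsection{Results of this paper by means of an example}\label{sec:example}

A satellite reboots at time $d$, which makes the atom $\mathit{synced}$ false. It transmits at time $c$, which requires $\mathit{synced}$. Two beacon signals, at times $a_1$ and $a_2$, each make $\mathit{synced}$ true. All that is known about the times is
\[
c-d\ge 10,\qquad 0\le a_2-a_1\le 8,\qquad a_1<c,\qquad d<a_2 .
\]
This plan is valid. Either the first signal falls between the reboot and the transmission, or $a_1\le d$. In the latter case $a_2\le d+8<c$, so the second signal does.

Neither signal can be relied on alone, as the schedules $(d,a_1,a_2,c)=(1,0,8,11)$ and $(0,9,17,10)$ show. In fact the failing order $a_1,d,c,a_2$ respects every precedence common to these two schedules. The partial order underlying the plan is therefore invalid, and the proof has to use the numbers.

Our logic turns this case analysis into rules. Theorem~\ref{thm:main} says that the rules are sound and complete, for arbitrary disjunctions of difference constraints and arbitrary CNF preconditions and goals. Every PCP derivation is a derivation of the new logic, so the theorem contains the soundness theorem of~\cite{HKP}.

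Theorems~\ref{thm:short}--\ref{thm:limits} concern the size of derivations, and Table~\ref{tab:results} summarises them. Two constraints illustrate the rows. The constraint $z=\max(u,v)$ starts an action as soon as \emph{both} of two others have happened, and it is max-closed. The constraint $z\ge\min(u,v)$ waits for \emph{either}, and it is min-closed. Reversing time exchanges the two classes, so they are equally hard to schedule. For validation they behave differently, as soon as a precondition has a clause with two literals.

\begin{table}[ht]
\centering
\begin{tabular}{|l|ccc|}
\hline
Timing relations & Width $1$ & Fixed width $k\ge2$ & Unbounded width\\
\hline
simple constraints only & short, in P & short, in P & coNP-complete\\
max-closed & short & short & coNP-complete\\
min-closed, not max-closed & short & coNP-complete & coNP-complete\\
neither & coNP-complete & coNP-complete & coNP-complete\\
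\hline
\end{tabular}
\caption{Validity for a fixed finite set of non-strict timing relations, used together with simple constraints whose rational constants are written in binary. Width is the number of literals per clause in preconditions and goals. ``Short'' means that every valid specification has a derivation of polynomial size. In the first two rows, derivations stay short if only the preconditions have bounded width.}
\label{tab:results}
\end{table}

\subsection{The Paper Structure}

Section~\ref{sec:logic} defines the logic. Section~\ref{sec:sound} gives its semantics and proves soundness and completeness. Section~\ref{sec:generation} constructs short derivations and proves the hardness results. Section~\ref{sec:related} compares the results with earlier work.

\section{The Timed PCP Logic}\label{sec:logic}

We first define plans and conditions, then a normal form for timing constraints, and finally the rules.

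\subsection{Syntax of the logic}

\textbf{States and conditions.}
A \emph{literal} $\ell$ is a formula map $A\mapsto+$ or $A\mapsto-$, where $A$ is a ground atom. Its opposite is $\bar\ell$. A \emph{state} is a finite set of literals with no opposite pair, read as a conjunction. A \emph{clause} is such a set read as a disjunction; tautologies are thus left out. A \emph{condition} is a finite set of clauses, read as a conjunction. Its \emph{width} is the largest size of its clauses. We regard a state as a condition of unit clauses, and write $*$ for union. The letters $P,Q$ denote states, $C$ denotes a clause, and $G$ denotes a condition.

\medskip\noindent\textbf{Actions and contexts.}
As in~\cite{HKP}, a context $\Gamma$ lists action schemata. An \emph{action} $\alpha$ is a ground instance of a schema whose equality and inequality constraints hold and whose effect is consistent. It has a condition $\pre(\alpha)$ and a state $\eff(\alpha)$. In~\cite{HKP}, $\pre(\alpha)$ must be a state, and $\eff(\alpha)$ is called the post-condition.

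\medskip\noindent\textbf{Timing constraints.}
Let $E$ be a finite set of \emph{events}. A \emph{bound} has the form $v-u\le b$ or $v-u<b$, with $u,v\in E$ and $b\in\mathbb Q$. A \emph{constraint} is a non-empty finite disjunction of bounds. It is
\begin{itemize}
\item \emph{simple} if it has one bound;
\item a \emph{max-constraint} if all its bounds have the same $v$, called its \emph{subject};
\item a \emph{min-constraint} if all its bounds have the same $u$;
\item \emph{normal} if all its bounds are non-strict and have integer constants.
\end{itemize}
Thus $v\le\max_i(u_i+b_i)$ is a max-constraint, and $u\ge\min_i(v_i-b_i)$ is a min-constraint. A \emph{solution} of a set $\Delta$ of constraints is a map $t:E\to\mathbb R$ that satisfies all of them.

\begin{definition}[Plan and Run]
A \emph{plan} $f$ consists of a finite set $E$ of events, each labelled by an action, and a finite set $\Delta$ of constraints on $E$. A \emph{schedule} is a solution of $\Delta$. A \emph{run} is a linear ordering of $E$ along which some schedule is non-decreasing.
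\end{definition}

We write $\pre(v)$ and $\eff(v)$ for the precondition and effect of the label of $v$. A plan is a \emph{simple plan}, a \emph{max-plan} or a \emph{min-plan} if all its constraints are of that kind. The constraints of a simple plan form a simple temporal network~\cite{DMP}.

An action is a plan with one event and no constraints, and $\mathit{shrink}$ is the plan with no events. The plan $f;g$ is the disjoint union of $f$ and $g$, with $u<v$ added for all events $u$ of $f$ and $v$ of $g$. This accounts for all plans of~\cite{HKP}. Omitting the added constraints gives parallel composition. A durative action can be written as a start event and an end event with bounds on their distance. Its invariant becomes the precondition of a third event, without effect, that may occur anywhere between the two.

A \emph{specification} is a triple $\spec{P}{G}{f}$. Its size $N$ is its length in bits, with the precondition and effect of every event written out and all constants in binary.

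\subsection{Subtyping (order on conditions)}

We write $G\st G'$ if every clause of $G'$ includes some clause of $G$. On states this says $P\supseteq Q$, which is the subtyping order $P\st Q$ of~\cite{HKP}.

\subsection{Normalisation of Timing Constraints}

Fix a specification $\spec{P}{G}{f}$. The \emph{extended plan} is $f^+=\init;f;\fin$, where the two new events have
\[
\pre(\init)=\emptyset,\quad \eff(\init)=P,\qquad \pre(\fin)=G,\quad \eff(\fin)=\emptyset .
\]
Let $E^+$ be its set of events, and let $n=|E^+|\ge2$. Its runs are the runs of $f$ with $\init$ placed first and $\fin$ last.

The following perturbation, of a standard kind, removes strict bounds and ties.

\begin{definition}[Normalisation]
Multiply the constants in the constraints of $f^+$ by their least common denominator. Then replace
\[
v-u\le b\ \text{ by }\ v-u\le n^3b+n,\qquad\quad v-u<b\ \text{ by }\ v-u\le n^3b-n^2 .
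\]
The resulting set of normal constraints is $\Delta^\circ$.
\end{definition}

We will use the usual cycle criterion. Draw an edge from $v$ to $u$ of weight $b$ for each bound on $v-u$ with constant $b$. A finite set of bounds is unsolvable exactly when some simple cycle has negative weight, or has weight zero and contains a strict bound. This can be tested in polynomial time.

\begin{lemma}[Normalisation Preserves Runs]\label{lem:norm}
For a linear ordering $\rho$ of $E^+$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\rho$ is a run of $f^+$;
\item[(ii)] some solution of $\Delta^\circ$ is non-decreasing along $\rho$;
\item[(iii)] some solution of $\Delta^\circ$ increases by at least $1$ at each step of $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Scaling does not change the runs, so assume that the constants are integers. Express the ordering by the \emph{order bounds} $u-v\le-\eta$, where $v$ is the successor of $u$ in $\rho$. Here $\eta=0$ for (i) and (ii), and $\eta=1$ for (iii). Each statement says that some choice of one bound from every constraint is solvable together with the order bounds. It suffices to prove the equivalence for a fixed choice.

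Consider a simple cycle with $p$ originally strict bounds, $q$ originally non-strict bounds and $r$ order bounds. We have $p+q+r\le n$, and $p+q\ge1$ because the order bounds form no cycle. If the original weight is the integer $\sigma$, the normalised weight is
\[
W=n^3\sigma-n^2p+nq-\eta r .
\]
There are four cases.
\begin{itemize}
\item If $\sigma\ge1$, then $W\ge n^3-n^2(p+r)\ge0$.
\item If $\sigma=0$ and $p=0$, then $W\ge n-r>0$.
\item If $\sigma=0$ and $p\ge1$, then $W\le-n^2+n(n-1)<0$.
\item If $\sigma\le-1$, then $W\le-n^3+n^2<0$.
\end{itemize}
So the same cycles violate the criterion in all three systems.
\end{proof}

\subsection{Rules}

We abbreviate the bound $u-v\le-1$ to $u\prec v$. For an event $c\in E^+$ and a literal $\ell$, the \emph{establishers} and \emph{destroyers} of $\ell$ are
\[
\Est_c(\ell)=\{a\in E^+\setminus\{c\}:\ell\in\eff(a)\},\qquad \Des_c(\ell)=\Est_c(\bar\ell).
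\]
For $B\subseteq\Des_c(\ell)$, put
\[
K_c(\ell,B)=\Bigl\{\,c\prec a\ \vee\ \bigvee_{d\in B}a\prec d\ :\ a\in\Est_c(\ell)\Bigr\}.
\]
These constraints say that every establisher comes after $c$ or is followed by a member of $B$.

\begin{definition}[Ranking]
A \emph{ranking} of a set $\Delta$ of normal constraints is a map $h:U\to\mathbb Q$, with $\emptyset\ne U\subseteq E^+$, that has the following property. Every $v\in U$ is the subject of some max-constraint in $\Delta$, each of whose bounds $v-u\le b$ satisfies
\[
u\in U\quad\text{and}\quad h(u)>h(v)+b .
\]
\end{definition}

The \emph{mirror} of $\Delta$ is obtained by replacing each bound $v-u\le b$ by $u-v\le b$. A map $t$ solves $\Delta$ exactly when $-t$ solves its mirror. Mirroring exchanges max-constraints and min-constraints.

\begin{figure}[t]
\begin{mathpar}
\inferrule[ApplyAction]{P\st\pre(\alpha)}{\Gamma\vdash\spec{P}{\eff(\alpha)}{\alpha}}
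\and
\inferrule[Weakening]{P'\st P\\ \Gamma\vdash\spec{P}{G}{f}}{\Gamma\vdash\spec{P'}{G}{f}}
\and
\inferrule[Shrink]{G\st G'\\ \Gamma\vdash\spec{P}{G}{f}}{\Gamma\vdash\spec{P}{G'}{f;\mathit{shrink}}}
\and
\inferrule[Composition]{\Gamma\vdash\spec{P}{G}{f}\\ G\st Q\\ \Gamma\vdash\spec{Q}{G'}{g}}{\Gamma\vdash\spec{P}{G'}{f;g}}
\and
\inferrule[Frame]{\Gamma\vdash\spec{P}{G}{f}\\ \bar\ell\notin P\\ \bar\ell\notin\eff(v)\text{ for all events }v\text{ of }f}{\Gamma\vdash\spec{P*\ell}{G*\ell}{f}}
\and
\inferrule[Network]{\Delta^\circ\vdash_c C\text{ for all }c\in E^+\text{ and }C\in\pre(c)}{\Gamma\vdash\spec{P}{G}{f}}
\end{mathpar}
\hrule
\begin{mathpar}
\inferrule[Threat]{\Delta,K_c(\ell,\emptyset)\vdash_c C\\ \Delta,\,d\prec c,\,K_c(\ell,\{d\})\vdash_c C\text{ for all }d\in\Des_c(\ell)}{\Delta\vdash_c \ell\vee C}
\and
\inferrule[Cover]{\Delta,K_c(\ell,\Des_c(\ell))\vdash_c C}{\Delta\vdash_c\ell\vee C}
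\and
\inferrule[Cases]{\Delta,\gamma\vdash_c C\\ \Delta,\gamma'\vdash_c C}{\Delta,\gamma\vee\gamma'\vdash_c C}
\and
\inferrule[Rank]{h\text{ is a ranking of }\Delta\text{ or of its mirror}}{\Delta\vdash_c C}
\end{mathpar}
\caption{The plan rules (above) and the timing rules (below). The sets $E^+$, $\Delta^\circ$, $\Est$ and $\Des$ are those of the specification in the conclusion of Network.}
\label{fig:rules}
\end{figure}

Figure~\ref{fig:rules} gives the rules. The first five generalise those of~\cite{HKP}. The others use an auxiliary judgement $\Delta\vdash_c C$, where $\Delta$ is a set of normal constraints. It is read ``under the timing assumptions $\Delta$, the clause $C$ holds just before $c$''. Disjunctions are taken up to reordering.

\textbf{Frame} now applies to whole plans. Its side condition is a form of the usual one from Separation logic, and an amendment of this kind is suggested in~\cite{HKP}.

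\textbf{Network} produces one obligation for each clause of each precondition, including the goal.

\textbf{Threat} supposes that $\ell$ fails at $c$, and branches on the last destroyer of $\ell$ before $c$, if there is one. The idea that an establisher between this destroyer and $c$ repairs the damage is Chapman's ``white knight''~\cite{Chapman}. Here the knight may depend on the schedule.

\textbf{Cover} makes the same supposition without naming a destroyer. It will let us treat wide goal clauses without branching.

\textbf{Cases} and \textbf{Rank} refute timing assumptions. A ranking generalises a negative cycle.

A derivation records its rankings, and its \emph{size} is its total length in bits. Every rule instance can be checked in polynomial time.

\begin{example}[The Satellite]
Take $P=G=\emptyset$ in Section~\ref{sec:example}. Network leaves one obligation, for $\mathit{synced}\mapsto+$ at $c$. Apply Threat. The first premise assumes $c\prec a_1$, which contradicts $a_1<c$. The second assumes $c\prec a_i\vee a_i\prec d$ for $i=1,2$, and we apply Cases twice. The branches $c\prec a_1$ and $a_2\prec d$ each contradict a constraint of the plan. In the remaining branch, $a_1\prec d$ and $c\prec a_2$ form a negative cycle with the normalised forms of $d-c\le-10$ and $a_2-a_1\le8$. Rank closes all four leaves, by Lemma~\ref{lem:rank} below.
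\end{example}

\section{Soundness and Completeness of the Logic}\label{sec:sound}

\subsection{Possible World Semantics for Timed Plans}

A \emph{world} $w$ is a set of ground atoms. It satisfies $A\mapsto+$ if $A\in w$, and $A\mapsto-$ otherwise. Satisfaction $w\models G$ of a condition is then defined as usual. For a state $Q$, let $w[Q]$ be the world that satisfies $Q$ and agrees with $w$ on the atoms that $Q$ does not mention.

\begin{definition}[Well-Formed Handler]
A \emph{handler} $\delta$ maps an action and a world to a world. It is \emph{well-formed} if $\delta\,\alpha\,w=w[\eff(\alpha)]$ whenever $w\models\pre(\alpha)$. The \emph{canonical} handler returns $w[\eff(\alpha)]$ in all cases.
\end{definition}

\begin{definition}[Validity]
The specification $\spec{P}{G}{f}$ is \emph{valid} if the following holds for every well-formed handler $\delta$, every world $w_0\models P$ and every run of $f$. If $\alpha_1,\dots,\alpha_r$ are the labels along the run and $w_i=\delta\,\alpha_i\,w_{i-1}$, then
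\[
w_{i-1}\models\pre(\alpha_i)\quad(1\le i\le r)\qquad\text{and}\qquad w_r\models G .
\]
\end{definition}

An ordering of $E^+$ \emph{supports} $\ell$ at $c$ if some $a\in\Est_c(\ell)$ precedes $c$ with no member of $\Des_c(\ell)$ between $a$ and $c$. It supports a clause at $c$ if it supports one of its literals there.

\begin{lemma}[Validity and Support]\label{lem:support}
A specification is valid if and only if every run of $f^+$ supports $C$ at $c$, for all $c\in E^+$ and $C\in\pre(c)$.
\end{lemma}
\begin{proof}
$(\Leftarrow)$ Fix a handler, a world $w_0\models P$ and a run. Since $w_0[P]=w_0$, we may regard $\init$ as applying its effect. We show by induction along the run that each event $c$ finds its precondition true. The earlier events found theirs true, so the handler applied exactly their effects. Hence every literal supported at $c$ is true just before $c$, and $\pre(c)$ holds. The case $c=\fin$ gives the goal.

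$(\Rightarrow)$ Suppose that a run does not support $C\in\pre(c)$ at $c$. The set $P\cup\{\bar\ell:\ell\in C\setminus P\}$ has no opposite pair, so some world $w_0$ satisfies it. Execute the run from $w_0$ with the canonical handler, and take $\ell\in C$. If some event before $c$ has $\ell$ or $\bar\ell$ in its effect, then the last such event is a destroyer, because $\ell$ is not supported. If there is no such event, then $\ell\notin\eff(\init)=P$, so $\ell$ is false in $w_0$ and has not changed. In both cases $\ell$ is false just before $c$. Thus $C$ fails there.
\end{proof}

\subsection{Soundness and Completeness Theorem}

We need two facts about solutions. Adding a constant to all times preserves every constraint. Also, a max-constraint stays true if the time of its subject is kept and the other times are increased. The second fact implies that the pointwise maximum of solutions of a set of max-constraints is again a solution.

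The next lemma is a form of the known duality for max-constraints~\cite{MSS,BNR,CPR,BM}. We prove it in the form that the rule Rank requires.

\begin{lemma}[Rankings]\label{lem:rank}
A set of normal constraints that has a ranking is unsolvable. Conversely, every unsolvable finite set of normal max-constraints has a ranking of polynomial size. The ranking can be computed in polynomial time, given a solvability test for the subsets of that set.
\end{lemma}
\begin{proof}
Suppose that $h$ is a ranking and $t$ is a solution. Choose $v\in U$ that maximises $t(v)+h(v)$. Some bound $v-u\le b$ of its constraint holds in $t$. Then $t(u)\ge t(v)-b$ and $h(u)>h(v)+b$, contrary to the choice of $v$.

For the converse, delete constraints one at a time to obtain a minimal unsolvable subset $S$. Let $U$ be its set of subjects. We establish three properties.

\emph{No two constraints of $S$ have the same subject.} Suppose that $\gamma_1\ne\gamma_2$ both have subject $v$. Take solutions $t_i$ of $S\setminus\{\gamma_i\}$ with $t_i(v)=0$. Their maximum satisfies $S\setminus\{\gamma_1,\gamma_2\}$. It agrees with both $t_1$ and $t_2$ at $v$, so it also satisfies $\gamma_2$ and $\gamma_1$. This is a contradiction.

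\emph{Every event that occurs in $S$ lies in $U$.} Suppose that $u\notin U$ occurs in $\gamma\in S$. Take a solution of $S\setminus\{\gamma\}$ and increase the time of $u$ until $\gamma$ holds. No constraint becomes false, which is a contradiction.

\emph{In the graph of all bounds that occur in $S$, every simple cycle is negative.} Suppose that $Z$ is a non-negative simple cycle, and let $V$ be the set of events from which $Z$ is reachable. Choose one edge out of each $v\in V$. On $Z$ take the edge of $Z$; elsewhere take the first edge of a path to $Z$ with fewest edges. The chosen edges stay in $V$ and their only cycle is $Z$, so the chosen bounds have a solution on $V$. By the first property, they imply all constraints with subject in $V$. The other constraints mention no event of $V$. They form a proper subset of $S$, so they have a solution too. Together the two solutions solve $S$, which is a contradiction.

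Now add $1/n$ to every edge weight. A simple cycle had weight at most $-1$ and has at most $n$ edges, so no cycle becomes positive. For $u\in U$, let $h(u)$ be the greatest weight of a walk that ends in $u$, allowing the empty walk. This value is attained on a simple path and is computable in polynomial time. Every bound $v-u\le b$ in $S$ gives $h(u)\ge h(v)+b+1/n$. So $h$ is a ranking.
\end{proof}

To \emph{decompose} an obligation $\Delta^\circ\vdash_c C$, apply Threat backwards to one literal after another until the clause is empty on every branch. If $c=\fin$, we also allow Cover to be used throughout instead.

\begin{lemma}[Decomposition]\label{lem:decompose}
If the specification is valid and $C\in\pre(c)$, then at every leaf $\Delta\vdash_c\emptyset$ of a decomposition of $\Delta^\circ\vdash_c C$, the set $\Delta$ is unsolvable.
\end{lemma}
\begin{proof}
Suppose that $t$ solves $\Delta$. Order $E^+$ by $t$, breaking ties arbitrarily. Since $\Delta\supseteq\Delta^\circ$, Lemma~\ref{lem:norm} shows that this ordering is a run of $f^+$. Whenever $t$ satisfies $u\prec v$, the event $u$ precedes $v$ in this run.

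For each $\ell\in C$, the set $\Delta$ contains $K_c(\ell,B)$ for some $B\subseteq\Des_c(\ell)$. All members of $B$ precede $c$. With Threat, this is because $B=\emptyset$, or $B=\{d\}$ and $d\prec c$ belongs to $\Delta$. With Cover, it is because $c=\fin$ comes last. So every establisher of $\ell$ that precedes $c$ is followed by a destroyer that precedes $c$. The run does not support $C$ at $c$, contrary to Lemma~\ref{lem:support}.
\end{proof}

\begin{theorem}[Soundness and Completeness]\label{thm:main}
For every state $P$, condition $G$ and plan $f$, the judgement $\Gamma\vdash\spec{P}{G}{f}$ is derivable if and only if the specification is valid.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ Call $t:E^+\to\mathbb R$ \emph{spaced} if the times of any two distinct events differ by at least $1$. We first show, by induction on a derivation of $\Delta\vdash_c C$, that the ordering given by any spaced solution $t$ of $\Delta$ supports $C$ at $c$.

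\emph{Base case (Rank).} By Lemma~\ref{lem:rank}, applied to $\Delta$ or its mirror, there is no solution.

\emph{Inductive case (Cases).} The map $t$ solves the assumptions of one of the premises.

\emph{Inductive case (Cover and Threat).} If $\ell$ is supported, we are done. Otherwise every establisher before $c$ is followed by a destroyer before $c$. As $t$ is spaced, it satisfies $K_c(\ell,\Des_c(\ell))$, and the induction hypothesis settles Cover. If no destroyer precedes $c$, then no establisher does, and $t$ satisfies $K_c(\ell,\emptyset)$. Otherwise let $d$ be the last destroyer before $c$. Then $t$ satisfies $d\prec c$ and $K_c(\ell,\{d\})$. In either case the induction hypothesis applies to a premise of Threat.

Next we use induction on the derivation of $\Gamma\vdash\spec{P}{G}{f}$. Note that $G\st G'$ and $w\models G$ imply $w\models G'$.

\emph{Base case (Network).} By Lemma~\ref{lem:norm}(iii), every run of $f^+$ is the ordering of a spaced solution of $\Delta^\circ$. The claim just proved and Lemma~\ref{lem:support} give validity.

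\emph{Base case (ApplyAction).} A world $w\models P$ satisfies $\pre(\alpha)$. The handler therefore returns $w[\eff(\alpha)]$, which satisfies $\eff(\alpha)$.

\emph{Inductive case (Weakening and Shrink).} These follow from the property of $\st$ just noted, and from $f;\mathit{shrink}=f$.

\emph{Inductive case (Composition).} A run of $f;g$ is a run of $f$ followed by a run of $g$. By the first premise, the first part meets its preconditions and ends in a world satisfying $G$, and hence $Q$. The last premise applies from that world.

\emph{Inductive case (Frame).} By the induction hypothesis all preconditions are met and $G$ holds at the end. The handler thus applies exactly the effects of the actions. None of them contains $\bar\ell$, so $\ell$ remains true.

$(\Leftarrow)$ Apply Network and decompose each obligation. By Lemma~\ref{lem:decompose}, all leaves have unsolvable assumptions. Apply Cases until all constraints are simple; the assumptions remain unsolvable on every branch. Simple constraints are max-constraints, so Lemma~\ref{lem:rank} lets Rank close each branch.
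\end{proof}

Theorem~\ref{thm:main} contains the soundness theorem of~\cite{HKP}. To see this, note first that each rule instance in a PCP derivation is an instance of our rule with the same name. Only Frame needs comment. In~\cite{HKP} it is applied to a single action $\alpha$, and the framed atom is absent from both states. The post-condition of any such judgement includes $\eff(\alpha)$, so our side condition holds. Second, a handler that is well-formed in the sense of~\cite{HKP} takes a world satisfying a state $P\supseteq\pre(\alpha)$ to a world satisfying $P$ overridden by $\eff(\alpha)$. Given $w\models\pre(\alpha)$ and an atom $A$, let $P$ be $\pre(\alpha)$ together with the literal on $A$ that holds in $w$. Then $\delta\,\alpha\,w$ agrees with $w[\eff(\alpha)]$ on $A$. So the handler is well-formed in our sense.

\section{Proof Generation and Its Limits}\label{sec:generation}

The completeness proof may apply Cases exponentially often. We now show when this can be avoided.

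\subsection{Generation of Short Derivations}

The constraints $c\prec a\vee a\prec d$ added by Threat are in general neither max-constraints nor min-constraints. Within one obligation, however, they all share the event $c$. Once the time of $c$ is fixed, they are preserved by pointwise maximum.

\begin{lemma}[Pivot]\label{lem:pivot}
Let $S$ be a finite set of normal max-constraints, let $\gamma_1,\dots,\gamma_m$ be normal max-constraints, and let $o,a_1,\dots,a_m$ be events. Suppose that
\[
\Delta=S\cup\{\,o\prec a_i\vee\gamma_i:1\le i\le m\,\}
\]
is unsolvable. Then any judgement $\Delta\vdash_c C$ has a derivation with at most $m$ applications of Cases and $m+1$ applications of Rank. The same holds for the mirror of $\Delta$.
\end{lemma}
\begin{proof}
We use induction on $m$. For $m=0$, apply Lemma~\ref{lem:rank}.

Let $m\ge1$. We claim that $S\cup\{o\prec a_i\}$ is unsolvable for some $i$. Otherwise choose a solution $t_i$ of each of these sets, shifted so that $t_i(o)=0$. The maximum $t$ of the $t_i$ solves $S$, and has $t(o)=0$ and $t(a_i)\ge1$ for all $i$. So $t$ solves $\Delta$, a contradiction.

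Apply Cases to the constraint with this index $i$. Rank closes the branch $o\prec a_i$, since a ranking of $S\cup\{o\prec a_i\}$ is a ranking of every larger set. The assumptions of the other branch imply $\Delta$, so they are unsolvable. They have the required form, with $S\cup\{\gamma_i\}$ in place of $S$ and $m-1$ in place of $m$.

For the mirror, mirror every set of assumptions in this derivation. Both rules are preserved.
\end{proof}

Let \textsc{MaxAtom} be the problem of deciding whether a set of normal max-constraints is solvable. It is polynomial-time equivalent to deciding the winner of a mean-payoff game~\cite{MSS,AGG,CPR}.

\begin{theorem}[Short Derivations]\label{thm:short}
Consider specifications of size $N$ whose actions have preconditions of width at most $k$.
\begin{enumerate}
\item[(a)] For max-plans with arbitrary goals, every valid specification has a derivation of size $N^{k+O(1)}$.
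\item[(b)] For min-plans, if $k=1$ and the goal has width at most $1$, every valid specification has a derivation of size $N^{O(1)}$.
\item[(c)] In both cases, an algorithm with an oracle for \textsc{MaxAtom} decides validity and constructs the derivation within the same bound on time.
\item[(d)] For simple plans with goals of width at most $k$, this can be done in time $N^{k+O(1)}$ without an oracle.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Network. It produces at most $N$ obligations, and $\Delta^\circ$ has polynomial size. Extension adds only simple constraints, and normalisation changes only constants and strictness. So $\Delta^\circ$ consists of simple, max- or min-constraints if the plan does.

(a) Decompose each obligation with $c\ne\fin$ by Threat. This rule has at most $n$ premises, so there are at most $n^k$ leaves. The assumptions at a leaf consist of $\Delta^\circ$, some simple constraints, and at most $kn$ constraints $c\prec a\vee a\prec d$. They are unsolvable by Lemma~\ref{lem:decompose}, and Lemma~\ref{lem:pivot} applies with $o=c$.

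Decompose each goal clause $C$ by Cover. This gives a single leaf with at most $|C|n$ added constraints. Each is simple or has the form $\fin\prec a\vee\gamma$, where $\gamma=\bigvee_d a\prec d$ is a max-constraint with subject $a$. The same two lemmas apply, with $o=\fin$.

Every judgement and every ranking has polynomial size. The whole derivation therefore has size $N^{k+O(1)}$.

(b) Decompose all obligations by Threat. Each leaf involves at most one destroyer $d$. The mirror of $\Delta^\circ$ consists of max-constraints, and the mirror of $c\prec a\vee a\prec d$ is $d\prec a\vee a\prec c$. Hence the assumptions at the leaf are the mirror of a set as in Lemma~\ref{lem:pivot}, with $o=d$. If no destroyer is involved, then $m=0$.

(c) Decomposition is syntactic. The index $i$ in Lemma~\ref{lem:pivot} and the rankings are found with polynomially many solvability tests per leaf, each on a set of max-constraints. On a valid specification the construction succeeds. On an invalid one, Theorem~\ref{thm:main} shows that some search for an index or a ranking must fail, and the algorithm rejects.

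(d) Use Threat for the goal as well. Every set that is tested now consists of simple constraints, and the cycle criterion replaces the oracle.
\end{proof}

\subsection{Which Timing Constraints Admit Short Proofs}

A \emph{timing relation} is a set $R\subseteq\mathbb R^r$ defined from non-strict bounds by conjunction and disjunction. It is \emph{max-closed} if it contains the coordinatewise maximum of any two of its members, and \emph{min-closed} if it contains their minimum. A finite set $\mathcal L$ of timing relations is max-closed or min-closed if all its members are.

An \emph{$\mathcal L$-plan} may use arbitrary simple constraints and instances $R(v_1,\dots,v_r)$ with $R\in\mathcal L$. Each instance abbreviates a fixed finite set of constraints that defines $R$. When $\mathcal L$ is max-closed, or else min-closed, we take the definitions from Lemma~\ref{lem:form} below.

Write a non-empty timing relation as a finite union $R=\bigcup_jR_j$, where each $R_j$ is the non-empty solution set of a conjunction of bounds. Let $D_j(i,l)\in\mathbb Q\cup\{\infty\}$ be the shortest-path bound on $x_i-x_l$ in $R_j$, with $D_j(i,i)=0$. For $\mu\in\mathbb R^r$, define
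\[
g_j(\mu)_i=\min_l\bigl(\mu_l+D_j(i,l)\bigr).
\]
Then $g_j(\mu)$ is the greatest member of $R_j$ below $\mu$. Indeed, it is below $\mu$, and it lies in $R_j$ by the triangle inequality. Any $x\in R_j$ below $\mu$ satisfies $x_i\le x_l+D_j(i,l)\le\mu_l+D_j(i,l)$ for all $l$.

\begin{lemma}[Closed Relations]\label{lem:form}
Every max-closed timing relation is defined by finitely many max-constraints. Every min-closed one is defined by finitely many min-constraints.
\end{lemma}
\begin{proof}
The empty relation is defined by $x_1-x_1\le-1$. Let $R$ be non-empty and max-closed. Then $\mu\in R$ if and only if $\mu\le\max_jg_j(\mu)$. For if $\mu\in R_j$, then $g_j(\mu)=\mu$. Conversely, the inequality forces $\mu=\max_jg_j(\mu)\in R$. Written out, and omitting the bounds with infinite constants, the inequality is
\[
\bigwedge_i\bigvee_j\bigwedge_l\ \mu_i-\mu_l\le D_j(i,l).
\]
Distributing each disjunction gives max-constraints with subject $\mu_i$. The min-closed case follows by mirroring.
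\end{proof}

In the other direction, any failure of max-closure can express ``wait for either'' on a short interval.

\begin{lemma}[Local Join]\label{lem:join}
Let $R$ be a timing relation that is not max-closed. There are a rational $\varepsilon>0$ and a conjunction $J(z,u,v,\bar x)$ of $R(\bar x)$ and non-strict bounds such that, whenever $u-z\le\varepsilon$ and $v-z\le\varepsilon$,
\[
\exists\bar x\ J(z,u,v,\bar x)\quad\Longleftrightarrow\quad z\ge\min(u,v).
\]
\end{lemma}
\begin{proof}
Choose $p,q\in R$ with $\mu=\max(p,q)\notin R$. This requirement is a Boolean combination of rational linear inequalities, so $p$ and $q$ can be taken rational. Let $I=\{i:p_i\ge q_i\}$, and let $I'$ be its complement. Both sets are non-empty, as $\mu\ne p,q$. Put
\[
\xi_j=\min_{i\in I}\bigl(g_j(\mu)_i-\mu_i\bigr),\qquad \zeta_j=\min_{i\in I'}\bigl(g_j(\mu)_i-\mu_i\bigr).
\]
Call $(\xi,\zeta)$ \emph{feasible} if some $x\in R$ below $\mu$ has $x_i\ge\mu_i+\xi$ on $I$ and $x_i\ge\mu_i+\zeta$ on $I'$. This holds exactly when $(\xi,\zeta)\le(\xi_j,\zeta_j)$ for some $j$.

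All the points $(\xi_j,\zeta_j)$ are at most $(0,0)$, and none equals $(0,0)$ because $\mu\notin R$. A piece containing $p$ has $\xi_j=0$, and a piece containing $q$ has $\zeta_j=0$. So this finite set has at least two maximal points. Take two maximal points that are consecutive in the first coordinate, say $(\xi',\zeta')$ and $(\xi'',\zeta'')$ with $\xi'<\xi''$ and $\zeta'>\zeta''$. Let $\varepsilon=\min(\xi''-\xi',\,\zeta'-\zeta'')$.

For numbers $u,v\le\varepsilon$, consider the point $(\xi'+u,\zeta''+v)$. If $u\le0$, it is below $(\xi',\zeta')$. If $v\le0$, it is below $(\xi'',\zeta'')$. If $u,v>0$, a maximal point above it would lie strictly between the two chosen points, and there is none. So the point is feasible exactly when $\min(u,v)\le0$.

Let $J$ consist of $R(\bar x)$ and the bounds
\[
x_i-z\le\mu_i\ \ (\text{all }i),\qquad x_i-u\ge\mu_i+\xi'\ \ (i\in I),\qquad x_i-v\ge\mu_i+\zeta''\ \ (i\in I').
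\]
We have proved the equivalence for $z=0$. The general case follows by shifting all times.
\end{proof}

An event is \emph{idle} if its precondition and effect are empty. A plan is \emph{bounded} if, for some $M>0$, it contains $v-u\le M$ for all pairs of events.

\begin{lemma}[Simulation]\label{lem:simulate}
Let $\mathcal L$ not be max-closed. A bounded min-plan with non-strict bounds can be transformed in polynomial time into an $\mathcal L$-plan that has additional idle events, and whose runs restrict to exactly the original runs. If $\mathcal L$ is not min-closed either, the original plan may also contain max-constraints.
\end{lemma}
\begin{proof}
For each non-simple constraint $u\ge\min_{i\le r}(v_i-b_i)$, introduce idle events $v_i'$ and $z_i$, and replace the constraint by
\[
v_i'=v_i-b_i,\qquad z_1=v_1',\qquad z_i\ge\min(z_{i-1},v_i')\ \ (2\le i\le r),\qquad u\ge z_r .
\]
These imply the original constraint. Conversely, every original schedule extends to them, by taking $z_i=\min(z_{i-1},v_i')$. Treat max-constraints in the mirrored way.

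In these extensions any two times differ by at most $M'=M+2b_{\max}$, where $b_{\max}$ is the largest absolute value of a constant. Impose this bound on all pairs. Multiply all constants by $\varepsilon/M'$, with $\varepsilon$ from Lemma~\ref{lem:join}; if its mirrored form is also needed, take the smaller of the two values. All differences are now at most $\varepsilon$. Finally, replace each three-event join by a copy of $J$, or of its mirrored form, on fresh idle events.

Restricted to the original events, the new schedules are exactly the rescaled original schedules. The statement about runs follows, since idle events can be inserted into an ordering at their scheduled times.
\end{proof}

This transformation preserves both validity and the existence of a schedule.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Fix a finite set $\mathcal L$ of timing relations and an integer $k\ge1$. Consider specifications of $\mathcal L$-plans whose preconditions and goals have width at most $k$.
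\begin{enumerate}
\item[(a)] If $\mathcal L$ is max-closed, or if $k=1$ and $\mathcal L$ is min-closed, then every valid specification has a derivation of polynomial size.
\item[(b)] Otherwise validity is coNP-complete. Hardness holds even for plans that have a schedule.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:form} and Theorem~\ref{thm:short}.

Validity is always in coNP. By Lemma~\ref{lem:support}, invalidity is witnessed by an ordering, a clause that it fails to support, and a choice of one bound from each constraint. The cycle criterion checks that the ordering is a run.

For hardness, let $\Phi$ be a CNF formula with non-empty clauses and variables $X_1,\dots,X_m$. We build a specification that is invalid exactly when $\Phi$ is satisfiable. It has an event $q_j$ for the literal $X_j$, an event $p_j$ for $\neg X_j$, and an event $c$. For every clause of $\Phi$ it has the min-constraint
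\begin{equation}\label{eq:clause}
\min\{x: x\text{ is the event of a literal of the clause}\}\le c-1 .
\end{equation}
The goal is empty, as are all preconditions and effects that we do not mention. We use the name of an event for its time. By Lemma~\ref{lem:simulate}, it suffices to give a bounded plan of the appropriate kind. There are two cases.

\medskip\noindent\emph{Case 1: $\mathcal L$ is neither max-closed nor min-closed.}
Let $P=\{\ell\}$ and $\pre(c)=\ell$. Every $p_j$ and $q_j$ has effect $\ell$, and a further event $d$ has effect $\bar\ell$. Besides~\eqref{eq:clause}, impose
\[
c=d+2,\qquad d\le p_j,q_j\le c,\qquad \max(p_j,q_j)\ge c-1,
\]
and bound all differences by $2$. Putting all $p_j$ and $q_j$ at $c-1$ gives a schedule.

The specification is invalid exactly when some run has no $p_j$ or $q_j$ between $d$ and $c$. Since ties may be broken freely, this happens exactly when some schedule puts each of them at time $d$ or at time $c$. In such a schedule, the literals at time $d$ contain no opposite pair and meet every clause of $\Phi$. So $\Phi$ is satisfiable. Conversely, a satisfying assignment gives such a schedule, with the true literals at $d$ and the false ones at $c$.

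\medskip\noindent\emph{Case 2: $k\ge2$ and $\mathcal L$ is not max-closed.}
Only min-constraints are available now, so we cannot say directly that one of $p_j,q_j$ is late. We enforce this by a binary search on the distance between two destroyers.

Let $P=\{\ell_1,\ell_2\}$, on distinct atoms, and let $\pre(c)=\ell_1\vee\ell_2$. Events $d_1$ and $d_2$ have effects $\bar\ell_1$ and $\bar\ell_2$ respectively. Every $p_j$ has effect $\ell_1$, and every $q_j$ has effect $\ell_2$. There are idle events $y_j,z_j$ for $0\le j\le m$. Put $T=2^m$ and $s_j=2^{m-j}$. Besides~\eqref{eq:clause}, bound all differences by $3T$, and impose for $1\le j\le m$:
\begin{align}
y_0&=d_1, & z_0&=d_2-T+1, \label{eq:start}\\
y_j&\ge y_{j-1}, & z_j&\ge z_{j-1}, \label{eq:mono}\\
q_j&\ge y_{j-1}+s_j, & p_j&\ge z_{j-1}+s_j, \label{eq:test}\\
y_j&\ge\min(y_{j-1}+s_j,\ p_j-T), & z_j&\ge\min(z_{j-1}+s_j,\ q_j-T), \label{eq:step}\\
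d_1,\,y_j&\le c-T-1, & d_2,\,z_j&\le c-T-1. \label{eq:cap}
\end{align}
A schedule always exists: take $d_1=d_2=0$, $c=2T$, $p_j=q_j=2T-1$, $y_j=T-s_j$ and $z_j=1-s_j$.

Both destroyers precede $c$ in every run. Hence the specification is invalid exactly when some schedule satisfies, for all $j$,
\begin{equation}\label{eq:bad}
(p_j\le d_1\ \text{ or }\ p_j\ge c)\qquad\text{and}\qquad(q_j\le d_2\ \text{ or }\ q_j\ge c).
\end{equation}
To obtain a failing run from such a schedule, break ties by putting $c$ first, then the establishers, and then the other events.

Suppose that a schedule satisfies~\eqref{eq:bad}. We prove by induction on $j$ that
\begin{equation}\label{eq:inv}
y_j+z_j\ge d_1+d_2-s_j+1,
\end{equation}
and, for $j\ge1$, that $p_j\ge c$ or $q_j\ge c$. For $j=0$, use~\eqref{eq:start}. For $j\ge1$, the induction hypothesis and~\eqref{eq:test} give
\[
p_j+q_j\ge y_{j-1}+z_{j-1}+2s_j\ge d_1+d_2+1,
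\]
because $s_{j-1}=2s_j$. By~\eqref{eq:bad}, one of $p_j,q_j$ is at least $c$. If $p_j\ge c$, then $p_j-T>y_j$ by~\eqref{eq:cap}, so~\eqref{eq:step} forces $y_j\ge y_{j-1}+s_j$. If $q_j\ge c$, then likewise $z_j\ge z_{j-1}+s_j$. Together with~\eqref{eq:mono}, this proves~\eqref{eq:inv}.

It follows that the literals whose events occur by time $c-1$ contain no opposite pair. By~\eqref{eq:clause} they meet every clause, so $\Phi$ is satisfiable.

Conversely, let $\beta\in\{0,1\}^m$ satisfy $\Phi$. Set
\[
d_1=0,\quad d_2=\sum_{i=1}^m\beta_is_i,\quad c=2T,\quad y_j=\sum_{i=1}^j\beta_is_i,\quad z_j=-\sum_{i=j+1}^m(1-\beta_i)s_i .
\]
Then~\eqref{eq:start}, \eqref{eq:mono} and~\eqref{eq:cap} hold. It remains to place $p_j$ and $q_j$.
\begin{itemize}
\item If $\beta_j=1$, put $p_j=c$ and $q_j=d_2$. Then $y_j=y_{j-1}+s_j\le q_j$ and $z_j\ge z_0>q_j-T$.
\item If $\beta_j=0$, put $p_j=d_1$ and $q_j=c$. Then $z_j=z_{j-1}+s_j\le p_j$ and $y_j\ge0>p_j-T$.
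\end{itemize}
In both cases~\eqref{eq:step} holds. So does~\eqref{eq:test}, whose remaining inequality has $2T$ on its left. The events of true literals are at $d_1$ or $d_2$, which gives~\eqref{eq:clause}. All times lie in $[-T,2T]$. We have a schedule that satisfies~\eqref{eq:bad}.
\end{proof}

Suppose that $\mathrm{NP}\ne\mathrm{coNP}$. Then in case (b) no sound proof system with polynomial-time checking has polynomial-size proofs of all valid specifications. So for each $\mathcal L$ and $k$, our logic has short proofs whenever any such system does.

\subsection{Lessons Learnt: Goals and Preconditions}

Theorem~\ref{thm:short} treats goals and preconditions differently. A wide goal leaves derivations short, but finding them calls for an oracle. A wide precondition raises the exponent. The last theorem shows that both features come from the validation problem itself.

\begin{theorem}[Wide Clauses]\label{thm:limits}
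\leavevmode
\begin{enumerate}
\item[(a)] For each fixed $k$, validity for simple plans with preconditions of width at most $k$ and arbitrary goals is equivalent to \textsc{MaxAtom} under polynomial-time Turing reductions.
\item[(b)] With preconditions of unbounded width, validity is coNP-complete, even if the goal is empty and all constraints have the form $u<v$. Under the Exponential Time Hypothesis, this case has no algorithm with running time $F(k)N^{o(k)}$, where $k$ is the width and $F$ is any computable function.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) One reduction is Theorem~\ref{thm:short}(c). For the other, let $S$ be a set of normal max-constraints, and make its variables idle events. For each $\gamma\in S$, say $v\le\max_i(u_i+b_i)$, take a literal $\ell_\gamma$ on a fresh atom. Add an event $a_\gamma$ with effect $\ell_\gamma$, and events $d_{\gamma,i}$ with effect $\bar\ell_\gamma$. The only constraints are $a_\gamma=v$ and $d_{\gamma,i}=u_i+b_i$. There are no preconditions, $P$ is empty, and the goal is $\bigvee_\gamma\ell_\gamma$.

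A run misses the goal exactly when every $a_\gamma$ precedes some $d_{\gamma,i}$. The schedule of such a run solves $S$. Conversely, a solution of $S$ gives such a run if ties are broken by putting the events $a_\gamma$ first. So the specification is invalid exactly when $S$ is solvable.

(b) We reduce from the problem of finding a clique of size $\kappa$ in a loop-free graph $H$. This problem is NP-complete, and under the Exponential Time Hypothesis it has no $F(\kappa)|H|^{o(\kappa)}$ algorithm~\cite{CHKX}.

Let $P$ consist of literals $\ell_i,\ell_i'$ for $1\le i\le\kappa$, on distinct atoms. For each $i$ and each vertex $u$, take events $d_{i,u}<a_{i,u}$ with effects $\bar\ell_i$ and $\ell_i$ respectively. Take events $d'_{i,u}<a'_{i,u}$ for $\ell_i'$ in the same way. Add the constraint $a_{i,u}<d'_{j,v}$ unless
\[
(i=j\text{ and }u=v)\qquad\text{or}\qquad(i\ne j\text{ and }uv\text{ is an edge}).
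\]
A further event $c$ is unconstrained. Its precondition is the disjunction of all $2\kappa$ literals, and there are no other preconditions.

Suppose that this clause fails at $c$ in some run. Let $d_{i,u_i}$ and $d'_{j,v_j}$ be the last destroyers of $\ell_i$ and $\ell_j'$ before $c$. They exist because the literals hold initially. The event $a_{i,u_i}$ must come after $c$, and hence after every $d'_{j,v_j}$. So no constraint $a_{i,u_i}<d'_{j,v_j}$ was added. It follows that $u_i=v_i$ for all $i$, and that $u_1,\dots,u_\kappa$ form a clique.

Conversely, given a clique $u_1,\dots,u_\kappa$, use the following order:
\begin{enumerate}
\item the pairs $d_{i,u},a_{i,u}$ with $u\ne u_i$;
\item all $d_{i,u_i}$, then all $d'_{i,u_i}$, then $c$;
\item all $a_{i,u_i}$, then the remaining $d'_{j,v}$, then all $a'_{j,v}$.
\end{enumerate}
This order respects every constraint, and all $2\kappa$ literals are false at $c$. The specification has polynomial size and width $2\kappa$. Membership in coNP was shown in Theorem~\ref{thm:dichotomy}.
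\end{proof}

\section{Conclusions, Related and Future Work}\label{sec:related}

We have strengthened the soundness theorem of the PCP logic to soundness and completeness, for a language that includes concurrency, metric time and disjunctive conditions. For every finite set of non-strict timing relations and every fixed width, either the logic has polynomial-size derivations or validity is coNP-complete. Unlike the proofs in~\cite{HKP}, ours have not been mechanised.

\medskip\noindent\textbf{Earlier Work on Proof Carrying Plans.}
The programme began with Schwaab et al.~\cite{Schwaab}. Our judgements, handlers and first five rules are adapted from~\cite{HKP}. Hill et al.~\cite{HKDP} later gave a calculus for sequences that start in a fully specified world, and enriched its handlers with further checks. Completeness for sequences is therefore not the point of Theorem~\ref{thm:main}. Its purpose is to cover all runs of a flexible plan, with rules that also achieve the bounds of Theorem~\ref{thm:short}.

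\medskip\noindent\textbf{Truth Criteria for Partially Ordered Plans.}
Chapman~\cite{Chapman} and Nebel and B\"ackstr\"om~\cite{NB} give polynomial-time validation for partial orders with conjunctive conditions and unconditional effects; see also~\cite{KN}. Lemma~\ref{lem:support} follows their method. For ground plans, Theorem~\ref{thm:short}(d) extends their result to metric constraints and to clauses of any fixed width. Hardness of temporal projection over partial orders goes back to~\cite{DB,NB}, and Theorem~\ref{thm:limits}(b) is a result of that kind, included to account for the exponent.

\medskip\noindent\textbf{Validation of Temporal Plans.}
Abdulaziz and Koller~\cite{AK} verify a validator for plans with fixed time stamps. Cesta et al.~\cite{Cesta} and Cashmore et al.~\cite{Cashmore} treat flexible plans, and the latter also allow numeric variables and continuous change, which we do not. Our semantics executes simultaneous events in every order. This extends the semantics of partially ordered plans. It differs from PDDL2.1~\cite{FL}, which forbids interfering events from coinciding.

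\medskip\noindent\textbf{Max-Closed Constraints.}
The use of closure under maximum is due to Jeavons and Cooper~\cite{JC}. Max-constraints have been studied as AND/OR precedence constraints~\cite{MSS}, max-atoms~\cite{BNR}, tropical polyhedra~\cite{AGG} and hyper temporal networks~\cite{CPR}. Solvability is known to be NP-complete when max- and min-constraints are mixed~\cite{CPR}, and Case~1 of Theorem~\ref{thm:dichotomy} is close to that result. Bodirsky and Mamino~\cite{BM} study the definability of max-closed semilinear relations, and show that adding any relation that is not max-closed to them gives NP-hardness. Lemmas~\ref{lem:form} and~\ref{lem:join} are in the same spirit.

Kumar~\cite{Kumar} and Comin and Rizzi~\cite{CR} solve networks in which events must avoid intervals with fixed end points. Lemma~\ref{lem:pivot} rests on the same closure principle, but the end points of our intervals are events of the plan. This is also the source of the asymmetry in Table~\ref{tab:results}. The intervals for the literals of a clause share their right end point $c$, whereas their left end points move independently.

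\medskip\noindent\textbf{Mean-Payoff Games.}
A recent preprint gives a deterministic quasipolynomial algorithm for these games~\cite{QP}, and a later one announces strongly polynomial bounds~\cite{SP}. None of our theorems depends on either. By Theorem~\ref{thm:short}(c), any algorithm for the games yields a proof generator. With a polynomial-time algorithm, Theorem~\ref{thm:dichotomy} becomes a dichotomy between P and coNP-complete.

\medskip\noindent\textbf{Other Future Work.}
An Agda formalisation of the timing rules would extend the existing PCP library. Only their soundness is needed for that, since rankings can be found by an untrusted program. Case~2 of Theorem~\ref{thm:dichotomy} uses exponentially large constants, and we have not classified validation when constants are written in unary. Plans with loops, object variables or numeric resources also lie outside the present logic.

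\end{document}
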